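# ECF identification and local asymptotic normality of strongly mixing systems

Claude

*Autonomous unpublished manuscript*

For many stationary systems with latent components the joint characteristic function is known, while the likelihood is out of reach. We show that the likelihood is nevertheless asymptotically Gaussian, and that the empirical characteristic function (ECF) carries all of its information. We assume only that the output is strongly mixing and that $N$ observations cannot distinguish parameters at distance $o(N^{-1/2})$. Then, at almost every parameter, the model is locally asymptotically normal (LAN) along a set of sample sizes of logarithmic density one, with a central sequence that is linear in the ECF. If the mixing coefficients are summable, no sample size is exceptional, and the second assumption is almost everywhere necessary and sufficient for LAN. No Markov representation, density or smoothness is required. As a consequence we prove Feuerverger's efficiency claim for the optimally weighted ECF method. Examples show that neither exceptional set can be removed, and that ergodicity cannot replace strong mixing.

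## 1. Basic properties of strongly mixing systems

Mánfay, Gerencsér and Orlovits [1] identify a Lévy-driven GARCH system by inverting it and fitting the characteristic function of the recovered noise. If the output is measured with error, or the volatility has a noise source of its own, inversion is impossible. One can still fit the joint characteristic function of blocks of outputs. As [1] points out, the efficiency of this method for long blocks was claimed by Feuerverger [2] without proof.

The first obstacle is the efficiency bound itself, which rests on LAN. For i.i.d. data Le Cam [3] proved LAN at almost every point where the Hellinger distance is Lipschitz. For dependent data with latent components the known proofs use additional structure. This may be a filter that forgets its initial state [4, 5], or a regular model for the complete data together with a suitable statistic [6]. Recent results for particular latent models are [7, 8]. Sueishi [9] constructs LAN families through a given strongly mixing law, which does not decide whether a prescribed family is LAN.

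The objective of this paper is to extend Le Cam's theorem to arbitrary strongly mixing processes (Theorems 4.1 and 4.2), and to deduce the efficiency of the ECF method (Theorems 5.1 and 5.2).

Let $(y_t)_{t\in\mathbb Z}$ be a strictly stationary $\mathbb R^d$-valued process with law $P_\theta$. The parameter ranges over an open set $D\subset\mathbb R^p$, and $\theta\mapsto P_\theta(A)$ is Borel for every event $A$. "Almost every $\theta$" refers to Lebesgue measure. Write $P_\theta^N$ for the law of $(y_1,\dots,y_N)$, put $\|\mu\|=\sup_{|w|\le1}|\int w\,d\mu|$, and let
$$\alpha_\theta(k)=\sup\{|P_\theta(A\cap B)-P_\theta(A)P_\theta(B)|:\ A\in\sigma(y_t,t\le0),\ B\in\sigma(y_t,t\ge k)\}.$$
Each of the following conditions concerns a single point $\theta$.

**Condition 1.** $\alpha_\theta(k)\to0$.

**Condition 1′.** $\sum_k\alpha_\theta(k)<\infty$.

**Condition 2.** $\|P^N_{\theta_N}-P^N_\theta\|\to0$ whenever $\theta_N-\theta=o(N^{-1/2})$.

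Since $\|P^N_\vartheta-P^N_\theta\|$ is nondecreasing in $N$, Condition 2 is equivalent to
$$\lim_{h\to0}\ \sup_N\|P^N_{\theta+h/\sqrt N}-P^N_\theta\|=0.$$

Let $\mathcal B_N$ be the space of bounded real Borel functions of $y_1,\dots,y_N$. Let $\mathcal T_N\subset\mathcal B_N$ consist of the trigonometric polynomials with rational frequencies, and put $\mathcal T=\bigcup_N\mathcal T_N$. For $g\in\mathcal B_\ell$ write
$$q^tg=g(y_{t+1},\dots,y_{t+\ell}),\qquad S_Ng=\sum_{t=0}^{N-\ell}q^tg .$$
The following is classical, see [10, Theorems 17.2.1 and 18.5.4].

**Theorem 1.1.** If $f$ is a function of $(y_t)_{t\le0}$ and $g$ of $(y_t)_{t\ge k}$, then $|\mathrm{Cov}_\theta(f,g)|\le4\alpha_\theta(k)\|f\|_\infty\|g\|_\infty$. The same holds for any two σ-fields, with their own mixing coefficient. Under Condition 1′, for $g\in\mathcal B_\ell$, the variable $N^{-1/2}S_N(g-\mathbb E_\theta g)$ is asymptotically normal with variance $\sum_{t\in\mathbb Z}\mathrm{Cov}_\theta(g,q^tg)\ge0$.

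In particular, if $\sum_{k\ge1}\alpha_\theta(k)\le A$, then
$$\sum_{t\in\mathbb Z}|\mathrm{Cov}_\theta(w,q^tw)|\le2N+8A\qquad(w\in\mathcal B_N,\ |w|\le1).\tag{1}$$

**Lemma 1.1.** For every finite measure $\mu$, each $f\in\mathcal B_N$ is the $L^1(\mu)$-limit of elements of $\mathcal T_N$ bounded by $\|f\|_\infty$.

**Proof:** Approximate $f$ by a continuous, compactly supported function with the same bound. Extend this periodically with period $2\pi j$, for a large integer $j$, and take Fejér means. $\square$

**Lemma 1.2.** If $\|P-P'\|\le1$, then
$$|\mathbb EX-\mathbb E'X|\le\sqrt2\,\big(\sqrt{\mathrm{Var}X}+\sqrt{\mathrm{Var}'X}\big).$$
Consequently, let $X\in\mathcal B_N$ have variance at most $\sigma^2$ on a convex set of parameters. Suppose that on this set $\sqrt N|\vartheta-\vartheta'|\le\rho$ implies $\|P^N_\vartheta-P^N_{\vartheta'}\|\le1$. Then on this set
$$|\mathbb E_\vartheta X-\mathbb E_{\vartheta'}X|\le3\sigma\big(1+\sqrt N|\vartheta-\vartheta'|/\rho\big).$$

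**Proof:** The measure $P\wedge P'$ has mass at least $1/2$. Apply the triangle inequality in $L^2(P\wedge P')$ to the constant $(X-\mathbb E'X)-(X-\mathbb EX)$. For the second claim subdivide the segment. $\square$

**Lemma 1.3.** Up to a null set, the set where Conditions 1 and 2 hold is a countable union of compact sets $E$ on which $\alpha_\theta(k)\to0$ uniformly and
$$\|P^N_\vartheta-P^N_\theta\|\le\omega(\sqrt N|\vartheta-\theta|)\qquad(\theta\in E,\ \vartheta\in D,\ N\ge1).\tag{2}$$
Here $\omega$ depends on $E$, is bounded, continuous and nondecreasing, and $\omega(0)=0$. With Condition 1′ in place of Condition 1, the series $\sum_k\alpha_\theta(k)$ may be taken uniformly convergent on $E$.

Let $\theta$ be a density point of such a set $E$ and let $R$ be fixed. Then, uniformly for $\vartheta,\vartheta'$ within $R/\sqrt N$ of $\theta$:

(i) $\mathrm{dist}(\vartheta,E)=o(N^{-1/2})$;

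(ii) $\|P^N_\vartheta-P^N_{\vartheta'}\|\le\omega(\sqrt N|\vartheta-\vartheta'|)+o(1)$;

(iii) if $k_N\to\infty$, the mixing coefficient of $(y_1,\dots,y_t)$ and $(y_{t+k_N},\dots,y_N)$ under $P_\vartheta$ tends to zero, uniformly in $t$.

**Proof:** Both $\alpha_\theta(k)$ and $\|P^N_\vartheta-P^N_\theta\|$ are suprema over countably many events, hence Borel in the parameters. Suprema of the latter over balls in $\vartheta$ are Lebesgue measurable, by the projection theorem. Egorov's theorem now gives the sets $E$. Statement (i) holds at every density point. For (ii) and (iii) replace $\vartheta$ by a nearest point of $E$ and use (2). $\square$

## 2. ML method for strongly mixing systems

In this section we describe the benchmark set by the likelihood, and give a criterion for LAN that does not involve densities.

Let $\Lambda_N(\theta,h)$ be the log-density of the absolutely continuous part of $P^N_{\theta+h/\sqrt N}$ with respect to $P^N_\theta$. For an $\mathbb R^p$-valued statistic $X$ and a matrix $J\ge0$ put
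$$\lambda_N(\theta;X,J)=d_P\big(\mathrm{Law}_\theta X,\mathcal N(0,J)\big)+\sum_{j\ge1}2^{-j}\sup_{|h|\le j}\mathbb E_\theta\Big[1\wedge\big|\Lambda_N(\theta,h)-h^\top X+\tfrac12h^\top Jh\big|\Big].$$
Here $d_P$ is the Prokhorov distance, and the expectation is read as $1$ if $\theta+h/\sqrt N\notin D$.

**Definition 2.1.** The model is LAN at $\theta$ along an infinite set $\mathcal S\subset\mathbb N$, with central sequence $\Delta_N$ and information $J_N$, if $J_N$ is bounded and $\lambda_N(\theta;\Delta_N,J_N)\to0$ along $\mathcal S$. An estimator is *efficient* there if $J_N^{-1}$ is bounded for large $N$ and
$$\sqrt N(\hat\theta_N-\theta)=J_N^{-1}\Delta_N+o_P(1).$$

This is the expansion of the maximum likelihood (ML) estimator in regular models. We recall the consequences of LAN from [11]. For bounded $h_N$ the laws $P^N_{\theta+h_N/\sqrt N}$ and $P^N_\theta$ are mutually contiguous. Under the former, $\Delta_N-J_Nh_N$ is asymptotically $\mathcal N(0,J_N)$. Along any subsequence with $J_N\to J>0$, the convolution and local asymptotic minimax theorems make $\mathcal N(0,J^{-1})$ the optimal limit law.

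Note that $\Lambda_N(\theta,h_N)\to0$ in probability if and only if $\|P^N_{\theta+h_N/\sqrt N}-P^N_\theta\|\to0$. Hence LAN along all of $\mathbb N$ implies Condition 2. Also, under Condition 2 the boundedness of $J_N$ follows from $\lambda_N\to0$. Otherwise there would be $h_N\to0$ with $h_N^\top J_Nh_N=1$ along a subsequence, and $\Lambda_N(\theta,h_N)$ would have a nondegenerate limit.

All cubes below are closed and parallel to the axes. For a cube $Q\subset D$ of side $s$, let $\mathrm{av}_Q$ denote the average over $\vartheta\in Q$. Let $Q_i^\pm$ be the two faces orthogonal to the $i$-th axis, and put
$$\partial_i^Qw=s^{-1}\big(\mathrm{av}_{Q_i^+}\mathbb E_\vartheta w-\mathrm{av}_{Q_i^-}\mathbb E_\vartheta w\big).$$
If $Q$ is cut into congruent subcubes, $\partial_i^Qw$ is the mean of their values. For $X\in\mathcal B_N^p$ define
$$r_N(X,Q)=\max_i\ \sup_{w\in\mathcal B_N,\,|w|\le1}\big|N^{-1/2}\partial_i^Qw-\mathrm{av}_Q\mathrm{Cov}_\vartheta(w,X_i)\big|.$$
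By Lemma 1.1 the supremum may be restricted to $\mathcal T_N$.

The residual $r_N$ measures how far $X$ is from acting as the normalized score. The next lemma is a stable version of the fact that equality in the Cramér–Rao inequality forces an exponential family [12].

**Lemma 2.1.** Let $\omega$ be a function as in Lemma 1.3, and let $V,\eta>0$. There are $R\ge1$ and $\varepsilon>0$, depending only on $p,\omega,V,\eta$, with the following property. Let $W=\theta+N^{-1/2}[-R,R]^p\subset D$, $X\in\mathcal B_N^p$ and $J\ge0$. Suppose that

(a) $\|P^N_\vartheta-P^N_{\vartheta'}\|\le\omega(\sqrt N|\vartheta-\vartheta'|)+\varepsilon$ on $W$;

(b) $\mathrm{Var}_\vartheta X_i\le V$ on $W$, and $J_{ii}\le V$;

(c) $d_P(\mathrm{Law}_\theta X,\mathcal N(0,J))\le\varepsilon$;

(d) $N^{p/2}\sum_{Q\subset W}|Q|\,r_N(X,Q)\le\varepsilon$ for some grid of cubes of side at most $\varepsilon/\sqrt N$.

Then $\lambda_N(\theta;X,J)\le\eta$.

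**Proof:** Take an integer $R\ge3$ with $2^{2-R}\le\eta/2$. Consider a sequence of instances with $\varepsilon\to0$, and vectors $|h|\le R-2$. It suffices to show that $\Lambda_N(\theta,h)-h^\top X+\frac12h^\top Jh\to0$ in probability along a subsequence. We may assume that $h$ and $J$ converge.

Use the local parameter $z$, with $\mu_z=P^N_{\theta+z/\sqrt N}$. Let $\delta\le\varepsilon$ be the side of the grid in this scale. Put $r(z)=r_N(X,Q)$ on grid cubes $Q\subset W$ and $r=0$ elsewhere, so that $\int r\le\varepsilon$.

By (b) and (c) the mean of $X$ under $\mu_0$ is bounded. By Lemma 1.2 its mean $b(z)$ under $\mu_z$ is then uniformly bounded. Hence $\mu_z(|X|>c)\le C/c^2$. Fix $c>0$ and let $\chi=1\{|X|\le c\}$.

Let $\mu^\pm$ be the averages of $\mu_z$ over the faces $Q_i^\pm$, and let $\beta_Q$ be the average of $b_i$ over $Q$. Use test functions $\chi w$ in the definition of $r_N$. The covariance term is the integral of $\chi w\,(X_i-b_i(z))$ against $\mu_z$, and by (a) we may replace $\mu_z$ by $\mu^-$ with error $o(1)$. Since $e^{\delta x}=1+\delta x+O(\delta^2)$ for bounded $x$, we get, uniformly in $Q$,
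$$\big\|\chi\,\big(\mu^+-e^{\delta(X_i-\beta_Q)}\mu^-\big)\big\|\le\delta\,\big(r_N(X,Q)+o(1)\big).\tag{3}$$

For $z\in[0,\varepsilon^{1/p}]^p$ join $z$ to $z+h$ by $p$ segments, the $i$-th parallel to the $i$-th axis. By Fubini's theorem, the integral of $r$ over the line carrying the $i$-th segment has mean at most $\varepsilon^{1/p}$ in $z$. Choose $z$ so that these $p$ integrals have sum at most $p\varepsilon^{1/p}$ and no line lies in a grid hyperplane.

Each segment is covered by a row of grid cubes inside $W$, and consecutive cubes share a face. Iterate (3) along the row, in either direction; the accumulated exponential factors are bounded on $\{|X|\le c\}$. At the ends of each segment, and in moving $z$ to $0$ and $z+h$ to $h$, use (a). This gives
$$\big\|\chi\,\big(\mu_h-e^{h^\top X-\beta}\mu_0\big)\big\|\to0,\tag{4}$$
where the numbers $\beta$ are bounded and do not depend on $c$.

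Pass to a subsequence on which $\beta$ converges. Compare the total masses in (4), use (c), and let $c\to\infty$. This shows that $\beta-\frac12h^\top Jh\to0$. Since $c$ is arbitrary, (4) proves the claim. $\square$

## 3. ECF method for strongly mixing systems

The ECF method is arbitrarily efficient for i.i.d. data [13] and for observed Markov processes [14]. For Markov data, Carrasco and Florens [15] show that a moment method is efficient exactly when the score lies in the closed span of its moments. Gallant and Long [16] obtain efficiency with growing lags under assumptions on the approximation of the score. In our setting there may be no score, so we start from the characteristic function.

Under Condition 1′ put
$$\langle f,g\rangle_\theta=\sum_{t\in\mathbb Z}\mathrm{Cov}_\theta(f,q^tg),\qquad f,g\in\mathcal T.$$
This form is positive semidefinite. Let $H_\theta$ be the associated Hilbert space.

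Let $\nabla$ denote the approximate gradient in $\theta$, that is, the gradient relative to a set of density one at $\theta$. It equals the ordinary gradient when that exists. Suppose that $\nabla\mathbb E_\theta g$ exists for all $g\in\mathcal T$. Define the *ECF information* by
$$a^\top J(\theta)a=\sup_{g\in\mathcal T}\big\{2a^\top\nabla\mathbb E_\theta g-\|g\|_\theta^2\big\}.\tag{5}$$
The right side is computed from the joint characteristic function alone.

We say that $J(\theta)$ *exists* if (5) is finite for all $a$. The Riesz theorem then gives $s_1,\dots,s_p\in H_\theta$ with
$$\nabla_i\mathbb E_\theta g=\langle g,s_i\rangle_\theta,\qquad J(\theta)_{ij}=\langle s_i,s_j\rangle_\theta .$$
Thus $J(\theta)$ is nonsingular exactly when no nonzero vector is orthogonal to all the gradients $\nabla\mathbb E_\theta g$. For $g\in\mathcal T^p$ write
$$e_\theta(g)^2=\sum_i\|s_i-g_i\|^2_\theta=\operatorname{tr}J(\theta)-2\sum_i\nabla_i\mathbb E_\theta g_i+\sum_i\|g_i\|_\theta^2.\tag{6}$$
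For scalar or vector $g$ put $X_N(g)=N^{-1/2}S_N(g-\mathbb E_\theta g)$.

**Fixed frequencies.** Enumerate the cosines and sines of all rational linear forms in finitely many of $y_1,y_2,\dots$. Let $g^{(M)}\in\mathcal T_\ell^M$ collect the first $M$ of them. Put
$$\varphi_M(\theta)=\mathbb E_\theta g^{(M)},\qquad \bar g_N=\frac{S_Ng^{(M)}}{N-\ell+1}.$$
With $k=\lceil N^{1/4}\rceil$, let $\hat C_N$ be the average of $k^{-1}U_tU_t^\top$ over all observed sums $U_t=\sum_{j=t}^{t+k-1}(q^jg^{(M)}-\bar g_N)$. Given a compact $D^*\subset D$, let $\hat\theta_N^{(M)}$ be a measurable minimizer over $D^*$ of
$$(\bar g_N-\varphi_M(\vartheta))^\top(\hat C_N+I/M)^{-1}(\bar g_N-\varphi_M(\vartheta)).\tag{7}$$
This is the usual optimally weighted ECF estimator, with a ridge term.

**Growing blocks.** Without a mixing rate, long-run variances need not exist, and we let the blocks grow with $N$. An *ECF statistic of block length $\ell$* is a sum
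$$X=\sum_{0\le j<\lfloor N/\ell\rfloor}q^{j\ell}f,\qquad f\in\mathcal T_\ell^p.$$
It is a linear function of finitely many values of the ECF of disjoint blocks. Define
$$\lambda_N(\theta)=\inf\{\lambda_N(\theta;X,J)+\ell/N\},$$
where the infimum is over $\ell\le N$, such statistics $X$, and $J\ge0$.

For each $\vartheta\in D\cap N^{-1/2}\mathbb Z^p$ choose $(X_{N,\vartheta},J_{N,\vartheta})$ attaining $\lambda_N(\vartheta)$ within $1/N$. Round a preliminary estimator $\tilde\theta_N$ to a nearest such point $\tilde\vartheta$. Following Le Cam's one-step construction [11], set
$$\hat\theta_N=\tilde\vartheta+N^{-1/2}J_{N,\tilde\vartheta}^{+}X_{N,\tilde\vartheta},\tag{8}$$
where $+$ denotes the pseudoinverse.

## 4. Analysis of the ECF method for strongly mixing systems

Distant blocks are nearly independent, so a truncated information per observation can hardly decrease from one scale to the next. Being bounded, it is nearly constant at most scales. At such a scale a sum over shorter blocks is almost optimal, and therefore acts as the score. Superadditivity of information is a classical theme [17]. The selection of good scales is modelled on the local entropy averages of Hochman and Shmerkin [18] and on Tao's entropy decrement argument [19].

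The *logarithmic averages* of a sequence $(x_N)$ are $(\log T)^{-1}\sum_{N\le T}x_N/N$. The logarithmic density of a set is the limit of these averages for its indicator.

Fix $\delta\in\{\frac12,\frac14,\dots\}$, an integer $L\ge1$ and a dyadic cube $U\subset D$. Put $k(N)=\lfloor\log_4N\rfloor$. An *$N$-cube* is a dyadic subcube of $U$ of side $\delta2^{-k(N)}$. This side lies between $\delta/\sqrt N$ and $2\delta/\sqrt N$. Let $Q_N(\theta)$ be the $N$-cube containing $\theta$, which is unique for almost every $\theta$. With
$$m=m(N)=\lfloor N/4^L\rfloor$$
we have $k(m)=k(N)-L$. Only large $N$ are considered.

**Lemma 4.1.** Let $z_N$ be uniformly bounded functions on $U$, with $z_N$ constant on the interior of each $N$-cube. For almost every $\theta$, the logarithmic averages of both
$$z_N(\theta)-\mathrm{av}_{Q_m(\theta)}z_N\qquad\text{and}\qquad z_N(\theta)-z_m(\theta)$$
tend to zero.

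**Proof:** Let $Z_k$ be the sum of the first differences, with weights $1/N$, over $4^k\le N<4^{k+1}$. The $Z_k$ are uniformly bounded. They are orthogonal in $L^2(U)$ when their indices differ by at least $L$. Hence $\int(\sum_{k\le K}Z_k)^2=O(K)$. The Borel–Cantelli lemma along the squares, together with boundedness, gives $\sum_{k\le K}Z_k=o(K)$ almost everywhere.

The second claim follows from $\sum_{N:\,m(N)=j}1/N=1/j+O(j^{-2})$. $\square$

We can now prove the main result.

**Theorem 4.1.** For almost every $\theta$ satisfying Conditions 1 and 2 there is a set $\mathcal S(\theta)\subset\mathbb N$ of logarithmic density one along which the model is LAN at $\theta$. The central sequence can be taken to consist of ECF statistics of block length $o(N)$.

**Proof:** Fix a set $E$ from Lemma 1.3, a cube $U$ and $\eta\in(0,1)$. We show that for almost every $\theta\in E\cap U$ the set $\{N:\lambda_N(\theta)>2\eta\}$ has upper logarithmic density at most $\eta$. Letting $\eta\downarrow0$ through a sequence shows that each of these sets has density zero. The usual diagonal argument then gives $\mathcal S(\theta)$, and $J_N$ is bounded by the remark after Definition 2.1.

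The constants $C,C_0,C_1$ below depend only on $p$ and $\omega$. The parameters are chosen in this order:

1. $V=1+3(C_0+4)/\eta$, with $C_0$ from Step 2.
2. $R$ and $\varepsilon$ from Lemma 2.1.
3. A small $\delta\le\varepsilon/2$, and $B=\delta^{-2}$.
4. A large $L$.

*Step 1: passing from one scale to the next.* Write $v_\vartheta(f)=\sum_i\mathrm{Var}_\vartheta f_i$. For $f\in\mathcal B_N^p$ put
$$\Phi_N(f,Q)=2N^{-1/2}\sum_i\partial_i^Qf_i-\mathrm{av}_Q\,v_\vartheta(f).$$
For an $N$-cube $Q$ let
$$a_N(Q)=\sup\{\Phi_N(f,Q):\ f\in\mathcal B_N^p,\ |f_i|\le B\},$$
and write $a_N(\theta)=a_N(Q_N(\theta))$. Then $0\le a_N\le4pB/\delta$.

For every $m$-cube $\Pi$ choose, by Lemma 1.1, an $f\in\mathcal T_m^p$ with $|f_i|\le B$ and
$$\Phi_m(f,\Pi)\ge\max\{0,\ a_m(\Pi)-\delta\}.$$
Set
$$n=4^L-1,\qquad\ell=\lfloor N/n\rfloor,\qquad X=n^{-1/2}\sum_{j=0}^{n-1}q^{j\ell}f.$$
For large $N$ this is an ECF statistic of block length $\ell$. The gaps $\ell-m$ between its terms tend to infinity.

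Let $\theta$ be a density point of $E$ and $\Pi=Q_m(\theta)$. If $L$ is large enough, independently of $\theta$, then for all $N\ge N_0(\theta)$:

(A) $|v_\vartheta(X)-v_\vartheta(f)|\le\delta$ on $\Pi$.

(B) $|v_\vartheta(X)-v_{\vartheta'}(X)|\le2$ if $\vartheta,\vartheta'\in\Pi$ differ by at most $(R+2)/\sqrt N$ in each coordinate.

(C) $\Phi_N(X,\Pi)\ge\Phi_m(f,\Pi)-2\delta$.

(D) $d_P\big(\mathrm{Law}_\theta(X-\mathbb E_\theta X),\,\mathcal N(0,\mathrm{Cov}_\theta f)\big)\le\varepsilon$.

Indeed, (A) follows from Theorem 1.1 and Lemma 1.3(iii), because $n$ and $B$ are fixed. For (B), use (A) and Lemma 1.3(ii) at sample size $m$, which gives
$$|v_\vartheta(f)-v_{\vartheta'}(f)|\le3pB^2\big(\omega(2^{-L}(R+2)\sqrt p)+o(1)\big).$$
For (C), use (A) and stationarity:
$$N^{-1/2}\partial_i^\Pi X_i=(nm/N)^{1/2}\,m^{-1/2}\partial_i^\Pi f_i .$$
Here $nm/N\to1-4^{-L}$ and $|m^{-1/2}\partial_i^\Pi f_i|\le2B/\delta$. For (D), the $n$ bounded terms of $X$ become independent as $N\to\infty$. Moreover, the central limit theorem is uniform over i.i.d. vectors with coordinates bounded by $B$.

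*Step 2: a variance bound that does not depend on $B$.* Let $\bar v=\mathrm{av}_\Pi v_\vartheta(X)$. We may assume $2^L\delta\ge1$. Cut $\Pi$ into cubes $Q'$ of side $2^{-k(N)}$, which lies between $1/\sqrt N$ and $2/\sqrt N$. Lemma 1.2, Lemma 1.3(ii) and (B) give
$$|N^{-1/2}\partial_i^{Q'}X_i|\le C\big(\mathrm{av}_{Q'}v_\vartheta(X)+2\big)^{1/2}.$$
Averaging over $Q'$ and using (C), we get
$$-1\le\Phi_N(X,\Pi)\le C(\bar v+2)^{1/2}-\bar v .$$
Hence $\bar v\le C_0$. For an $N$-cube $Q\subset\Pi$ put $\sigma_Q^2=\sup_Qv_\vartheta(X)$. By (B), the mean of $\sigma_Q^2$ over these cubes is at most $C_0+2$.

*Step 3: the residual is controlled by the gain in information.* Fix an $N$-cube $Q\subset\Pi$, and let $b$ be the mean of $X$ at its centre. Let $X^\circ$ be $X-b$ with each coordinate clipped to $[-B/2,B/2]$.

By Lemma 1.2, $\mathbb E_\vartheta|X-b|^2\le C\sigma_Q^2$ on $Q$. Therefore
$$\mathbb E_\vartheta|X-b-X^\circ|\le C\sigma_Q^2/B=C\sigma_Q^2\delta^2\qquad(\vartheta\in Q).\tag{9}$$
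Clipping does not increase variances, and the side of $Q$ is at least $\delta/\sqrt N$. So
$$\Phi_N(X^\circ,Q)\ge\Phi_N(X,Q)-C\sigma_Q^2\delta .$$
For $|w|\le1$ we may add $\pm\sqrt\delta\,w$ to one coordinate of $X^\circ$ without exceeding the bound $B$. Expanding the quadratic $\Phi_N$ gives
$$a_N(Q)\ge\Phi_N(X^\circ,Q)+2\sqrt\delta\,r_N(X^\circ,Q)-\delta .$$
By (9), $r_N(X,Q)\le r_N(X^\circ,Q)+C\sigma_Q^2\delta^2$.

Let $\bar r$ be the mean of $r_N(X,Q)$ over the $N$-cubes $Q\subset\Pi$. The mean of $\Phi_N(X,Q)$ is $\Phi_N(X,\Pi)$, which is at least $a_m(\Pi)-3\delta$. We obtain
$$2\sqrt\delta\,\bar r\le\mathrm{av}_\Pi\,a_N-a_m(\Pi)+C_1\delta.\tag{10}$$

*Step 4: counting the bad scales.* Let $Q^*$ be the cube $Q$ enlarged by $R/\sqrt N$ on every side. Call an $N$-cube $Q$ *good* if, for the $m$-cube $\Pi$ containing it and the statistic $X$ attached to $\Pi$,
$$Q^*\subset\Pi,\qquad\sup_{Q^*}v_\vartheta(X)\le V-1,\qquad N^{p/2}\sum_{Q'\subset Q^*}|Q'|\,r_N(X,Q')\le\varepsilon .$$
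The sum is over $N$-cubes. Let $z_N$ be the indicator of the cubes that are not good.

Let $\Pi=Q_m(\theta)$ and $N\ge N_0(\theta)$. We bound the proportion of cubes in $\Pi$ that are lost through each requirement.

- The first loses at most $2p(R+1)/(2^L\delta)$, which is at most $\eta/3$ for large $L$.
- The second loses at most $(C_0+4)/(V-1)=\eta/3$, by (B) and Markov's inequality.
- The third loses at most $(2R+1)^p\bar r/\varepsilon$, by exchanging the two sums and using Markov's inequality.

Together with (10) this gives
$$\mathrm{av}_{Q_m(\theta)}z_N\le\frac{2\eta}3+\frac{(2R+1)^p}{2\varepsilon\sqrt\delta}\Big(\mathrm{av}_{Q_m(\theta)}a_N-a_m(\theta)+C_1\delta\Big).$$
Apply Lemma 4.1 to $z_N$ and to $a_N$. For almost every $\theta\in E\cap U$, the upper logarithmic density of $\{N:z_N(\theta)=1\}$ is at most
$$\frac{2\eta}3+\frac{(2R+1)^pC_1\sqrt\delta}{2\varepsilon}.$$
This is at most $\eta$ if $\delta$ was chosen small enough.

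Finally, suppose that $Q_N(\theta)$ is good and $N$ is large. By Lemma 1.3(ii), (A) and (D), Lemma 2.1 applies to $X-\mathbb E_\theta X$ and $J=\mathrm{Cov}_\theta f$. It gives $\lambda_N(\theta)\le\eta+1/n\le2\eta$. $\square$

With summable coefficients one fixed polynomial serves at all large scales. This rests on the next inequality.

**Lemma 4.2.** Suppose that $\sum_{k\ge1}\alpha_\vartheta(k)\le A$ and that $J(\vartheta)$ exists. Let $g\in\mathcal T_\ell^p$, $N\ge\ell$, and $w\in\mathcal T_N$ with $|w|\le1$. Then
$$\big|\nabla_i\mathbb E_\vartheta w-\mathrm{Cov}_\vartheta(w,S_Ng_i)\big|\le e_\vartheta(g)\sqrt{2N+8A}+(2\ell+8A)\|g_i\|_\infty .$$

**Proof:** Write $\nabla_i\mathbb E_\vartheta w=\langle w,s_i-g_i\rangle_\vartheta+\langle w,g_i\rangle_\vartheta$. Bound the first term by (1) and the Cauchy–Schwarz inequality. The second differs from $\mathrm{Cov}_\vartheta(w,S_Ng_i)$ by the lags outside $[0,N-\ell]$. Fewer than $2\ell$ of these overlap the sample, and Theorem 1.1 applies to the others. $\square$

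**Theorem 4.2.** For almost every $\theta$ satisfying Condition 1′, the following are equivalent.

(i) Condition 2 holds at $\theta$.

(ii) The model is LAN at $\theta$ along all of $\mathbb N$.

(iii) $J(\theta)$ exists, and the model is LAN at $\theta$ along all of $\mathbb N$ with information $J(\theta)$ and a central sequence satisfying
$$\limsup_N\mathbb E_\theta|\Delta_N-X_N(g)|^2\le e_\theta(g)^2\qquad(g\in\mathcal T^p).\tag{11}$$

**Proof:** Only (i)⇒(iii) remains to be shown. Take $E$ from Lemma 1.3, with $\sum_k\alpha_\vartheta(k)$ uniformly convergent and bounded by $A$. Take $\rho>0$ with $\omega(\rho)\le1$.

*Step 1: the laws are Lipschitz on $E$.* Let $\vartheta\ne\vartheta'$ lie in $E$, let $w\in\mathcal B_N$ with $|w|\le1$, and put $N'=\lfloor\rho^2/|\vartheta-\vartheta'|^2\rfloor$. If $N'\ge2N$, apply Lemma 1.2 and (1) to $S_{N'}w$, which has at least $N'/2$ terms. This gives
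$$|\mathbb E_\vartheta w-\mathbb E_{\vartheta'}w|\le4\sqrt{(2N+8A)/N'} .$$
If $N'<2N$, then $\sqrt N|\vartheta-\vartheta'|\ge\rho/\sqrt2$. In both cases
$$|\mathbb E_\vartheta w-\mathbb E_{\vartheta'}w|\le K\sqrt N|\vartheta-\vartheta'|,\tag{12}$$
with $K$ depending only on $A$ and $\rho$.

*Step 2: $J$ exists almost everywhere on $E$.* A real Lipschitz function on $E$ extends to $\mathbb R^p$ with the same constant, and $\mathcal T$ has a countable basis. By Rademacher's theorem, almost every $\theta\in E$ is a density point at which all the maps $\vartheta\mapsto\mathbb E_\vartheta g$, $g\in\mathcal T$, are differentiable relative to $E$.

By uniform summability, $N^{-1}\mathrm{Var}_\vartheta S_Ng\to\|g\|_\vartheta^2$ uniformly on $E$, and the limit is continuous on $E$. Given a unit vector $u$, choose $\vartheta_N\in E$ with $\sqrt N(\vartheta_N-\theta)\to\rho u/2$. Lemma 1.2, applied to $N^{-1/2}S_Ng$, yields
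$$|u^\top\nabla\mathbb E_\theta g|\le6\rho^{-1}\|g\|_\theta .$$
Thus $J(\theta)$ exists.

*Step 3: LAN.* The function $J$ is measurable, since (5) reduces to a countable supremum. By Lusin's theorem we may replace $E$ by countably many compact subsets on which $J$ and all $\nabla\mathbb E_\vartheta g$ exist and are continuous. By (6), each $e_\vartheta(g)$ is then continuous on $E$. Let $\theta$ be a density point of $E$.

Given $\eta>0$, take $R,\varepsilon$ from Lemma 2.1 for $V=\operatorname{tr}J(\theta)+1$. Use a grid of side $\varepsilon/\sqrt N$. Choose $g\in\mathcal T^p$ with $e_\theta(g)$ small, and then a large $c$. Let $X^\circ$ be $X_N(g)$ with its coordinates clipped to $[-c,c]$. We check the four hypotheses for $X^\circ$ and $J(\theta)$, for large $N$.

Hypothesis (a) is Lemma 1.3(ii), and (c) follows from Theorem 1.1. At points of $E$ tending to $\theta$ we have $\mathrm{Var}_\vartheta X^\circ_i\le\|g_i\|_\theta^2+o(1)$. Since $X^\circ$ is bounded, (2) and Lemma 1.3(i) extend this to all of $W$. This gives (b).

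For (d), let $w\in\mathcal T_N$ with $|w|\le1$. By (12), $\mathbb E_\vartheta w$ extends from $E$ to a $K\sqrt N$-Lipschitz function $F$. On $W$ we have $F(\vartheta)-\mathbb E_\vartheta w=o(1)$, uniformly in $w$. Hence, for grid cubes $Q\subset W$,
$$N^{-1/2}\partial_i^Qw=\mathrm{av}_Q\,N^{-1/2}\nabla_iF+o(1).$$
On $E\cap W$ the second moment of $X_N(g)$ is bounded, by (1) and (12). So $\mathbb E_\vartheta|X_N(g)-X^\circ|\le C_g/c$ there, with $C_g$ independent of $c$ and $N$. At almost every point of $E$, $\nabla F=\nabla\mathbb E_\vartheta w$. Lemma 4.2 therefore gives, almost everywhere on $E\cap W$,
$$\big|N^{-1/2}\nabla_iF-\mathrm{Cov}_\vartheta(w,X_i^\circ)\big|\le\sqrt2\,e_\theta(g)+2C_g/c+o(1).$$
On $W\setminus E$ the left side is at most $K+c$, and this set has relative volume $o(1)$. The bounds are uniform in $w$, so (d) holds.

Removing the clipping changes $\lambda_N$ by at most $2P_\theta(X^\circ\ne X_N(g))$, which is small for large $c$. We have shown that
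$$\limsup_N\lambda_N(\theta;X_N(g),J(\theta))\to0\qquad\text{as }e_\theta(g)\to0 .$$
Take $g^k$ with $e_\theta(g^k)\to0$, and put $\Delta_N=X_N(g^{k_N})$. We have $\mathbb E_\theta|X_N(g)-X_N(g')|^2\to\sum_i\|g_i-g_i'\|_\theta^2$ for fixed $g,g'$. Hence both LAN and (11) hold if $k_N\to\infty$ slowly enough. $\square$

## 5. Efficiency of the ECF method for strongly mixing systems

In this section we show that the estimators of Section 3 attain the bound. We begin with the case in which no mixing rate is available.

**Theorem 5.1.** Suppose that at almost every $\theta$ Conditions 1 and 2 hold and $\sqrt N(\tilde\theta_N-\theta)$ is tight. Then, for almost every $\theta$, the estimator (8) is efficient along $\mathcal S(\theta)$.

**Proof:** All limits are along $\mathcal S(\theta)$. Almost every $\theta$ belongs to, and is a density point of, one of the sets
$$A_c=\{\vartheta:\ \sup_NP_\vartheta(\sqrt N|\tilde\theta_N-\vartheta|>c)\le1/4\},\qquad c\in\mathbb N.$$
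Suppose that $u_N^\top J_Nu_N\to0$ along a subsequence, for unit vectors $u_N$. Choose $h_N=3cu_N+o(1)$ with $\theta+h_N/\sqrt N\in A_c$. Then $\Lambda_N(\theta,h_N)\to0$, so the two laws merge in total variation. But $\tilde\theta_N$ separates them with error probabilities at most $1/4$. Hence $J_N^{-1}$ is bounded.

Now let $\vartheta_N=\theta+u_N/\sqrt N$ be deterministic lattice points, with $u_N$ bounded. By contiguity, for bounded $h$,
$$\Lambda_N(\vartheta_N,h)=h^\top(\Delta_N-J_Nu_N)-\tfrac12h^\top J_Nh+o_P(1).$$
The ECF statistic $\Delta_N-J_Nu_N$ is asymptotically $\mathcal N(0,J_N)$ under $\vartheta_N$. Thus $\lambda_N(\vartheta_N)\to0$, and the pair chosen at $\vartheta_N$ gives a second expansion of the same likelihood ratios. Comparing the two quadratic polynomials yields
$$J_{N,\vartheta_N}=J_N+o(1),\qquad X_{N,\vartheta_N}=\Delta_N-J_Nu_N+o_P(1).$$
So the one-step estimator started at $\vartheta_N$ is efficient. With probability arbitrarily close to one, $\tilde\vartheta$ is one of a bounded number of such points. $\square$

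The next theorem establishes Feuerverger's claim for the optimally weighted method.

**Theorem 5.2.** Suppose that $\theta\mapsto P_\theta$ is one-to-one and that the joint characteristic functions are differentiable in $\theta$. Let $\theta\in\operatorname{int}D^*$ satisfy Condition 1′, and suppose that $J(\theta)$ exists and is nonsingular. Then for all large $M$
$$\sqrt N(\hat\theta_N^{(M)}-\theta)\Rightarrow\mathcal N(0,\Sigma_M),\qquad\text{and}\qquad\lim_{M\to\infty}\Sigma_M=J(\theta)^{-1}.$$
Moreover, there is one deterministic sequence $M_N\to\infty$ for which $\hat\theta_N^{(M_N)}$ is efficient, along all of $\mathbb N$, at almost every such $\theta$ satisfying Condition 2.

**Proof:** Let $G$ be the Jacobian of $\varphi_M$ at $\theta$, and let $C_M$ be the Gram matrix of $g^{(M)}$ in $H_\theta$. Put
$$s^{(M)}=G^\top(C_M+I/M)^{-1}g^{(M)},\qquad J^{(M)}=G^\top(C_M+I/M)^{-1}G .$$
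The coefficient vector of $s_i^{(M)}$ minimizes $\|s_i-a^\top g^{(M)}\|_\theta^2+|a|^2/M$. Comparison with any fixed element of $\mathcal T$ shows that $s^{(M)}\to s$. Hence $J^{(M)}_{ij}=\langle s_i^{(M)},s_j\rangle_\theta\to J(\theta)_{ij}$.

In particular, $G$ has rank $p$ from some $M$ on. This gives $|\varphi_M(\vartheta)-\varphi_M(\theta)|\ge c|\vartheta-\theta|$ in a neighbourhood of $\theta$ that serves for all larger $M$. By injectivity and compactness, the inequality holds on all of $D^*$ for large $M$, with a smaller $c>0$. Fix such an $M$.

Replacing $\bar g_N$ by $\varphi_M(\theta)$ changes $\hat C_N$ by $O_P(kN^{-1/2})$. The resulting matrix has mean tending to $C_M$. By (1), its entries have variance $O(k^3/N)$. So $\hat C_N\to C_M$ in probability, and $\hat\theta_N^{(M)}$ is $\sqrt N$-consistent.

Put $\vartheta=\theta+h/\sqrt N$. Uniformly for bounded $h$, $N$ times (7) equals
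$$(X_N(g^{(M)})-Gh)^\top(C_M+I/M)^{-1}(X_N(g^{(M)})-Gh)+o_P(1).$$
Therefore
$$\sqrt N(\hat\theta_N^{(M)}-\theta)=X_N(\psi^{(M)})+o_P(1),\qquad\psi^{(M)}=(J^{(M)})^{-1}s^{(M)}.\tag{13}$$
As $\psi^{(M)}\to J(\theta)^{-1}s$ in $H_\theta^p$, the first claim follows.

For the second claim put
$$b_{M,M',N}(\theta)=\mathbb E_\theta\big[1\wedge\sqrt N|\hat\theta_N^{(M)}-\hat\theta_N^{(M')}|\big],\qquad b_{M,M'}=\limsup_Nb_{M,M',N}.$$
Choose increasing integers $N_M$ such that, outside a subset of $D^*$ of measure at most $2^{-M}$,
$$b_{M,M',N}\le b_{M,M'}+1/M\qquad(M'\le M,\ N\ge N_M).$$
Let $M_N=\max\{M:N_M\le N\}$. Almost every $\theta$ lies in only finitely many of the exceptional sets. For such $\theta$ and large $M'$, (13) gives
$$\limsup_Nb_{M_N,M',N}(\theta)\le\|J(\theta)^{-1}s-\psi^{(M')}\|_\theta .$$
Let $M'\to\infty$ and use (13) and (11). $\square$

When scores exist and are uniformly square integrable, $J(\theta)^{-1}$ is also the Cramér–Rao bound in the literal sense. No parameter is exceptional here.

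**Theorem 5.3.** Let Condition 1′ hold at $\theta$. Suppose that there are $\dot l_N\in L^2(P^N_\theta)^p$ with $\nabla\mathbb E_\theta w=\mathbb E_\theta[w\dot l_N]$ for $w\in\mathcal T_N$, and that $|\dot l_N|^2/N$ is uniformly integrable. Then $J(\theta)$ exists, and
$$N^{-1}\mathbb E_\theta[\dot l_N\dot l_N^\top]\to J(\theta).$$

**Proof:** Taking $w=1$ shows that $\dot l_N$ is centred. Taking $w=S_Ng$ and using the Cauchy–Schwarz inequality gives $|\nabla\mathbb E_\theta g|\le C\|g\|_\theta$, so $J(\theta)$ exists. By Lemmas 4.2 and 1.1,
$$\limsup_N\mathbb E_\theta|N^{-1/2}\dot l_{N,i}-X_N(g_i)|\le\sqrt2\,e_\theta(g)\qquad(g\in\mathcal T^p).$$
Hence $N^{-1/2}\dot l_N\Rightarrow\mathcal N(0,J(\theta))$. Uniform integrability gives convergence of the second moments. $\square$

## 6. Discussion

The conditions can be checked without studying a filter. Let $x_t(\theta)=F_\theta(\xi_t,\xi_{t-1},\dots)$ be a square integrable signal, where the $\xi_t$ are i.i.d. with a fixed law. Given the inputs, let the $y_t$ be independent with densities $\kappa(\cdot\,|\,x_t)$, and assume
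$$\big\|\sqrt{\kappa(\cdot|x)}-\sqrt{\kappa(\cdot|x')}\big\|_2\le c|x-x'|.$$
This covers $y_t=x_t+e_t$ if $e_t$ has finite Fisher information for location. It also covers $y_t=\exp(x_t)e_t$ if $e_t$ has finite Fisher information for scale, the constant $\mu$ of [1].

Let $\gamma(t)$ be the $L^2$ distance between $x_t$ and its version with $(\xi_j)_{j\le0}$ replaced by an independent copy. Up to a constant factor this is the $L$-mixing coefficient of order two used in [1].

**Lemma 6.1.** In this setting
$$\|P^N_\theta-P^N_\vartheta\|\le2c\sqrt N\,\|x_0(\theta)-x_0(\vartheta)\|_2,\qquad\alpha_\theta(k)\le c\Big(\sum_{t\ge k}\gamma(t)^2\Big)^{1/2}.$$

**Proof:** Squared Hellinger distances are subadditive over products. So the conditional laws of the outputs given two signals $x,x'$ differ in norm by at most $2c(\sum_t|x_t-x_t'|^2)^{1/2}$.

For the first bound drive both systems with the same input. For the second, compare $(y_t)_{t\ge k}$ with the outputs of the modified signal, which are independent of $(y_t)_{t\le0}$. $\square$

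*Linear Lévy systems.* Let $x_t=\int_{-\infty}^tG_\theta(t-u)\,dZ_u$, where $Z$ is any centred Lévy process of unit variance. Condition 2 holds if $\theta\mapsto G_\theta$ is locally Lipschitz in $L^2$. Here $\gamma(t)^2=2\int_t^\infty G_\theta^2$. If $G_\theta(u)=O(u^{-a})$, then Condition 1 holds for $a>1$ and Condition 1′ for $a>2$. The system need not be finite dimensional, and $Z$ need not have densities. With additive measurement noise the joint characteristic function is explicit.

*GARCH systems observed in noise.* Let $x_t=\sigma_t\xi_t$ be a GARCH process driven by any centred Lévy increments of unit variance. Suppose that all coefficients are positive, with intercept $a_0$, and that the remaining coefficients have sum $\varrho<1$. Iterating the recursion gives $\sigma_t^2=\sum_{k\ge1}c_k$. Here $c_k$ is a homogeneous polynomial of degree $k$ in $\theta$ with nonnegative coefficients. It depends on the last $O(k)$ inputs, and $\mathbb Ec_k=a_0\varrho^{k-1}$.

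Since $|\sigma-\sigma'|^2\le|\sigma^2-\sigma'^2|$, the coefficients $\gamma(t)$ decay geometrically. Locally in $\theta$,
$$|\nabla\sigma_t|^2\le C\,\frac{(\sum_kkc_k)^2}{\sum_kc_k}\le C\sum_kk^2c_k,$$
and the right side has bounded mean. So Conditions 1′ and 2 hold everywhere.

The exceptions in Theorem 4.1 are unavoidable.

**Theorem 6.1.** For each of the following properties there is a family with $p=d=1$ that has it and satisfies Condition 2 everywhere.

(a) The process is 1-dependent, and at one parameter LAN fails along every infinite set.

(b) The process is strongly mixing, and there is an infinite set of sample sizes along which, and along every infinite subset of which, LAN fails at every parameter.

(c) The process is ergodic, and LAN fails at every parameter along every infinite set.

**Proof:** (a) We use a classical example of an unstable filter, going back to Blackwell [20]. Let $\xi_t=\pm1$ be i.i.d. with mean $\theta\in(-1,1)$, and put $y_t=\xi_t\xi_{t-1}$. Condition 2 is inherited from the i.i.d. model. Since $P_\theta=P_{-\theta}$, LAN at $0$ would force $\Lambda_N(0,h)\to0$. But the likelihood ratio is
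$$\tfrac12\prod_{t=0}^N(1+h\xi_t/\sqrt N)+\tfrac12\prod_{t=0}^N(1-h\xi_t/\sqrt N).$$
It converges in law to $e^{-h^2/2}\cosh(h\zeta)$, with $\zeta$ standard normal.

For (b) and (c) take integers $N_k\to\infty$ and even functions $w_k\ge0$ on $[-\pi,\pi]$. Writing $x=N_k|u|$, suppose that
$$\sum_kw_k(u)\le C,\qquad1/w_k(u)\le C\max(x,1/x)^{1/2}.\tag{14}$$
At time $t$ we observe $\theta$ plus standard Gaussian white noise, together with all the vectors
$$N_k^{-1/2}\big(\cos(\sqrt{N_k}\,\theta),\ \sin(\sqrt{N_k}\,\theta)\big)+\xi_t^{(k)}.$$
All noise coordinates are independent centred stationary Gaussian processes, and those of $\xi^{(k)}$ have spectral density $1/w_k$ with respect to $du/2\pi$. A Borel isomorphism codes the observation as one real number.

Let $I_{k,N}=\mathbf 1^\top\Gamma^{-1}\mathbf 1$, where $\Gamma$ is the $N\times N$ covariance matrix belonging to $1/w_k$. This is nondecreasing in $N$. If $F_N$ denotes the Fejér mean at zero, the Cauchy–Schwarz inequality gives
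$$N/F_N(1/w_k)\le I_{k,N}\le NF_N(w_k).$$
The Fejér kernel is at most $CN\min(1,(Nu)^{-2})$. So (14) yields $\sum_kI_{k,N}\le CN$ and $I_{k,N_k}\ge cN_k$ for some $c>0$.

The variable $\Lambda_N(\theta,h)$ is normal with variance
$$V_N(h)=h^2+\sum_k4I_{k,N}N_k^{-1}\sin^2\big(\tfrac h2\sqrt{N_k/N}\big)\le Ch^2$$
and mean $-V_N(h)/2$. This proves Condition 2.

LAN would imply $4V_N(h)-V_N(2h)\to0$ for bounded $h$. Let $N_k\le N\le4N_k$ and $h=\pi\sqrt{N/N_k}$. The identity $4\sin^2a-\sin^22a=4\sin^4a$ gives
$$4V_N(h)-V_N(2h)\ge16I_{k,N}/N_k\ge16c.$$
So LAN fails along every infinite subset of $\bigcup_k[N_k,4N_k]$.

(c) Take $N_k=4^k$ and $w_k=\min(x,1/x)^{1/2}$. A Gaussian process with absolutely continuous spectrum is ergodic.

(b) For $k\ge4$ take $N_k=2^{k^3}$ and $A_k=2^{k^2}$. With $\psi_a(z)=1-(1-a)z$ and principal branches, put
$$H_k=2^k\,\psi_{1/N_k}^{2/k}\,\psi_{A_k/N_k}^{-1/k}\,\psi_{1/(A_kN_k)}^{-1/k},\qquad1/w_k(u)=|H_k(e^{iu})|^2 .$$
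Since $|\psi_a(e^{iu})|\asymp\max(a,|u|)$, we have, with absolute constants,
$$1/w_k\asymp\min\{A_k,\max(x,1/x)\}^{2/k}.$$
Thus $w_k\le C$ on the band $1/A_k<x<A_k$, and $w_k\le C4^{-k}$ outside it. The bands are disjoint, so (14) holds.

For Gaussian processes the mixing coefficient is at most the maximal linear correlation between past and future. For a continuous positive spectral density, this correlation tends to zero as the gap grows [21]. The coordinates are independent, so their joint maximal correlation is the supremum of the individual ones. It remains to bound the correlation for large $k$, uniformly in the gap.

We use the argument of Helson and Szegő [22]. Let $U_1$ be a trigonometric polynomial with positive frequencies and $U_2$ one with nonpositive frequencies. Then $\int U_1\bar U_2H_k^2=0$, and hence
$$\int U_1\bar U_2|H_k|^2=\int U_1\bar U_2H_k^2\,(\bar H_k/H_k-1).$$
As $|\arg H_k|\le2\pi/k$, the correlation is at most $4\pi/k$. So the process is strongly mixing. $\square$

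The results have three limitations. They concern the efficiency bound and ECF estimators, and assert nothing about the global maximizer of the likelihood. Theorem 5.2 uses optimal weights, and does not cover the particular weights in [2] that reproduce a finite-order conditional likelihood. Finally, the sequence $M_N$ and the statistics in (8) are obtained by existence arguments. Finding explicit choices, with rates, for Lévy-driven systems is left open.

## References

[1] M. Mánfay, L. Gerencsér and Zs. Orlovits. ECF identification of GARCH systems driven by Lévy processes. arXiv preprint, April 2014.

[2] A. Feuerverger. An efficiency result for the empirical characteristic function in stationary time-series models. *Canad. J. Statist.* 18, 1990.

[3] L. Le Cam. On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.* 41, 1970.

[4] P. J. Bickel and Y. Ritov. Inference in hidden Markov models I: local asymptotic normality in the stationary case. *Bernoulli* 2, 1996.

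[5] R. Douc, É. Moulines and T. Rydén. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32, 2004.

[6] L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 1988.

[7] Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780, 2026.

[8] Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936, 2026.

[9] N. Sueishi. Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007, 2026.

[10] I. A. Ibragimov and Yu. V. Linnik. *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, 1971.

[11] L. Le Cam and G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts.* Second edition, Springer, 2000.

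[12] R. A. Wijsman. On the attainment of the Cramér–Rao lower bound. *Ann. Statist.* 1, 1973.

[13] A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. B* 43, 1981.

[14] M. Carrasco, M. Chernov, J.-P. Florens and E. Ghysels. Efficient estimation of general dynamic models with a continuum of moment conditions. *J. Econometrics* 140, 2007.

[15] M. Carrasco and J.-P. Florens. On the asymptotic efficiency of GMM. *Econometric Theory* 30, 2014.

[16] A. R. Gallant and J. R. Long. Estimating stochastic differential equations efficiently by minimum chi-squared. *Biometrika* 84, 1997.

[17] E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* 101, 1991.

[18] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.

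[19] T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi* 4, 2016.

[20] D. Blackwell. The entropy of functions of finite-state Markov chains. *Trans. First Prague Conf. on Information Theory*, 1957.

[21] A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 1960.

[22] H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.* 51, 1960.
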